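\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{theor}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dto}{\xrightarrow{\mathcal{D}}}

\begin{document}

\title{\bf Asymptotic normality of a hidden population size estimator:
an elementary proof and a missing condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the conditional maximum likelihood estimator of a hidden
population size $N$ that Yauck et al.\ (2024) introduced for a single
respondent-driven sampling (RDS) survey. We work in their binomial model, with a
fixed, known network density and a growing number of uncensored counts taken
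from the first $o(N)$ recruits. Their asymptotic normality theorem places no
condition on the number of coupons, and in that generality it is false. We prove
that its conclusion, with the original normalization, holds if and only if the
average censoring probability of the units entering the likelihood tends to
zero. We also obtain the correct normal limit whenever truncation retains a
positive limiting fraction of the information. The proof is elementary: an exact
formula for the ratio of consecutive likelihoods reduces the problem to the
central limit theorem for the sum of the counts.
\end{abstract}

\noindent{\it Keywords:} asymptotic normality; conditional likelihood; integer
parameter; respondent-driven sampling; truncated binomial distribution.

\section{Introduction}\label{sec:intro}

\textit{Respondent-driven sampling} (RDS) reaches a population that has no
sampling frame by giving each participant a few \textit{coupons} with which to
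invite their contacts \citep{Hec97}. As recruitment proceeds, fewer contacts
remain available, so the record of a single survey can carry information about
the population size $N$.

\citet{HGM14} extracted this information through a successive sampling
approximation, and \citet{CWH18} through a random graph model; both methods are
Bayesian. \citet{Y24} took a frequentist route. They modelled the number of
coupons that a participant hands out as a right-censored binomial count. Their
Theorem~1 states that, for known network density, the maximum likelihood
estimator (MLE) based on the conditional law of the uncensored counts is
asymptotically normal with an explicit normalization. Its proof is deferred to a
web appendix that is not part of the arXiv text. We have not seen that appendix,
and we know of no other proof.

Without censoring, the problem is essentially the classical one of estimating a
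binomial index. This was studied by \citet{FF68} and \citet{BD81}, and
\citet{CEC18} review the large-sample results. Working with the ratio of
likelihoods at consecutive integers is standard in that literature.
\citet{LR87} built a general theory on the resulting \textit{difference score},
with emphasis on models in which it is linear in the data. We use this idea,
together with the familiar device of locating an estimator by the sign of its
estimating function \citep{Hub64}.

This note gives an elementary proof of the theorem of \citet{Y24}, for fixed
density, in every case in which it is true. The qualification is unavoidable,
because \emph{the theorem is false as stated}. With a fixed number of coupons,
the MLE is infinite with probability tending to one. With the number of coupons
at the median count and a sample of size $o(\sqrt N)$, the limiting variance is
$\pi/(\pi-2)$ instead of $1$. We show that the missing condition is that
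censoring be negligible on average. The proof stays on the integers. It needs no
derivative of the likelihood, no gamma function asymptotics, no unimodality and
no preliminary consistency theorem. Its main tools are Kolmogorov's inequality
and Lyapunov's central limit theorem.

Section~\ref{sec:design} recalls the design. Section~\ref{sec:methodo} gives the
assumptions, the likelihood identity and the limit theorems.
Section~\ref{sec:viol} presents the two counterexamples, and
Section~\ref{sec:disc} discusses the scope of the results. Asymptotic normality
is proved in Appendix~A, and Appendix~B determines when the original
normalization is correct.

\section{Sampling design}\label{sec:design}

The population is the vertex set of an Erd\H{o}s--R\'enyi graph with $N$ vertices
and edge probability $\rho$; we write $q=1-\rho$. Participants are ranked
$i=1,\dots,n$ by recruitment time, and each receives $C\geq2$ coupons. Let $Y_i$
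be the number of neighbours of participant $i$ who are still unrecruited when $i$
enters the study. Participants use as many coupons as they can, so the survey
records $\min(Y_i,C)$.

\begin{defi}{\textbf{(The uncensored sample).}}
Let $I=\{i:Y_i<C\}$, $r=|I|$ and $\ell=\max I$. The uncensored sample consists
of the counts $X_i=Y_i$, $i\in I$.
\end{defi}

Inference is conditional on $I$, which is treated as nonrandom from now on. Sums
and products over $i$ run over $I$.

\section{Methodology}\label{sec:methodo}

\subsection{Model assumptions}

Limits are taken as $N\to\infty$, and $n$, $I$ and $C$ may all depend on $N$.

\begin{assum}{\textbf{(Binomial model).}}\label{as:model}
The density $\rho\in(0,1)$ is fixed and known. Before conditioning, the $Y_i$
are independent, with $Y_i\sim\mathrm{Binomial}(N-i,\rho)$.
\end{assum}

\begin{assum}{\textbf{(Sampling regime).}}\label{as:regime}
$r\to\infty$ and $\ell/N\to0$.
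\end{assum}

\citet{Y24} give the uncensored counts the binomial indices $N-1,\dots,N-r$, that
is, $I=\{1,\dots,r\}$. Assumption~\ref{as:regime} is then exactly their
hypothesis that $r\to\infty$ and $r/(N-r)\to0$. Allowing a general $I$ costs
nothing, and it covers the actual recruitment ranks when $n=o(N)$.

\subsection{Model and likelihood}

For an integer $m\geq0$, let
\[
p_m(x)=\frac{\binom mx\rho^xq^{m-x}}{\sum_{k=0}^{C-1}\binom mk\rho^kq^{m-k}},
\qquad x=0,\dots,C-1.
\]
We write $\EE_m$ for expectation when $X$ has law $p_m$, $\mu_m$ and
$\sigma_m^2$ for the mean and variance of $X$, and $\nu_m=m-\mu_m$. Truncation on
the right cannot raise the mean, so $\mu_m\leq m\rho$ and $qm\leq\nu_m\leq m$.

Given $I$, the $X_i$ are independent with laws $p_{N-i}$. The conditional
likelihood is
\[
L(h)=\prod_i p_{h-i}(X_i),\qquad h=\ell,\ell+1,\dots.
\]
The MLE $\hat N$ is its smallest maximizer, with $\hat N=\infty$ if there is
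none.\footnote{\citet{Y24} compute the MLE by rounding down the real solution of
$L(h)=L(h-1)$. If that solution is unique, as their definition presupposes, and
$\ell<\hat N<\infty$, then it lies in $[\hat N,\hat N+1]$ by the intermediate
value theorem. A change of one unit does not affect the limit laws below.}

Since $\binom{m-1}{x}=\binom mx(m-x)/m$, the function $p_{m-1}(x)$ is
proportional to $(m-x)p_m(x)$, whose sum is $\nu_m$. Hence, for $m\geq1$,
\begin{equation}\label{eq:tilt}
p_{m-1}(x)=\frac{m-x}{\nu_m}\,p_m(x)
=\Big(1-\frac{x-\mu_m}{\nu_m}\Big)p_m(x).
\end{equation}
Whenever $h>\ell$ and $L(h)>0$, we therefore have
\begin{equation}\label{eq:ratio}
\frac{L(h-1)}{L(h)}=\prod_i\Big(1-\frac{X_i-\mu_{h-i}}{\nu_{h-i}}\Big),
\end{equation}
and every factor is nonnegative. The truncation now appears only through the
means. Roughly, (\ref{eq:ratio}) says that the likelihood rises as long as
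$\sum_iX_i$ exceeds $\sum_i\mu_{h-i}$. The proof consists of making this precise.

\subsection{Inferential procedures for $N$}

Let $H_k=\sum_{j=1}^k1/j$, with $H_0=0$, and let $\gamma_m=\EE_m[H_m-H_{m-X}]$.
In this notation, the normalizing factor in Theorem~1 of \citet{Y24} is
\[
a_N=\frac{\sqrt N\,J-Q}{\sqrt{NJ}},\qquad\text{where}\quad
J=\sum_i\frac{\rho}{(N-i)q},\quad Q=\gamma_{N-r-1}-\gamma_{N-1}.
\]
Convergence in distribution is understood to include $\PP[\hat N=\infty]\to0$.

\begin{theor}{\textbf{(Asymptotic normality with the original normalization).}}
\label{th:main}
Under Assumptions~\ref{as:model} and~\ref{as:regime},
\[
a_N(\hat N-N)\dto\mathcal N(0,1)
\]
if and only if
\begin{equation}\label{eq:cond}
\frac1r\sum_i\PP[\mathrm{Binomial}(N-i,\rho)\geq C]\to0.
\end{equation}
\end{theor}

By Chebyshev's inequality, (\ref{eq:cond}) holds in particular when
$(C-N\rho)/\sqrt N\to\infty$. We deduce Theorem~\ref{th:main} from a more general
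statement.

\begin{defi}{\textbf{(Retained information).}}
Let $V=\sum_i\sigma_{N-i}^2$. The fraction of information retained under
truncation is $\kappa_N=V/(J\nu_N^2)$.
\end{defi}

We shall see that $0<\kappa_N\leq1$, so $\kappa_N$ always converges along
subsequences.

\begin{theor}{\textbf{(Asymptotic normality under truncation).}}\label{th:gen}
Under Assumptions~\ref{as:model} and~\ref{as:regime}, if $\kappa_N\to\kappa>0$,
then
\[
a_N(\hat N-N)\dto\mathcal N(0,1/\kappa).
\]
\end{theor}

\begin{prop}{\textbf{(The two extreme cases).}}\label{pr:ext}
Under Assumptions~\ref{as:model} and~\ref{as:regime}:
\begin{itemize}
\item[(i)] $\kappa_N\to1$ if and only if (\ref{eq:cond}) holds;
\item[(ii)] if $\kappa_N\to0$, then $a_N(\hat N-N)$ has no continuous limiting
distribution.
\end{itemize}
\end{prop}

\section{Violations of the censoring condition}\label{sec:viol}

Both examples below satisfy all the stated hypotheses of Theorem~1 of
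\citet{Y24}.

\subsection{A fixed number of coupons}

Let Assumptions~\ref{as:model} and~\ref{as:regime} hold, with $C$ fixed. For
$x<C-1$ we have $p_m(x)/p_m(C-1)=O(1/m)$. Thus, with probability $1-O(r/N)$, every
$X_i$ equals $C-1$. On this event every factor in (\ref{eq:ratio}) is less than
one, so $L$ is strictly increasing where it is positive. Hence
$\PP[\hat N=\infty]\to1$.

\subsection{Coupons at the median count}

The first example conditions on a rare event, but the theorem also fails for
typical samples. Let $n\to\infty$ with $n=o(\sqrt N)$, and let
$C=\lceil N\rho\rceil$, so that about half of the counts are censored. Take any
sets $I$ with $r\to\infty$. Uniformly in $i$, the variable
$(X_i-N\rho)/\sqrt{N\rho q}$ converges in law, and in its first two moments, to a
standard normal variable conditioned to be negative; see (\ref{eq:v}) below. So
$V\sim(1-2/\pi)rN\rho q$ and $\nu_N\sim qN$, which gives $\kappa_N\to1-2/\pi$. By
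Theorem~\ref{th:gen},
\[
a_N(\hat N-N)\dto\mathcal N\Big(0,\frac{\pi}{\pi-2}\Big).
\]
The nominal 95\% interval $\hat N\pm1.96/a_N$ has limiting coverage of about
76\%. Extending the sum in $J$ to all $n$ participants would not help, since it
multiplies $a_N$ by a factor asymptotic to $\sqrt{n/r}\geq1$.

\section{Discussion}\label{sec:disc}

Identity (\ref{eq:tilt}) does most of the work. It gives the likelihood ratio,
shows that the truncated mean increases with the index, and gives the rate of
that increase. It also locates the difficulty with the original statement. The
term $Q$ is asymptotically negligible, so $a_N^2$ is equivalent to the
information $J$ in untruncated counts. In the setting of Theorem~\ref{th:gen},
the factor that gives a standard normal limit is $\sqrt V/\nu_N$.

We have made no use of Proposition~1 of \citet{Y24}, which asserts that
$\PP[\hat N=N]\to1$. That assertion is incompatible with a continuous limit law.
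In the setting of Theorem~\ref{th:gen} we have $\PP[\hat N=N]\to0$, although
$\hat N/N\to1$ in probability.

Our results take the binomial model as given and concern the conditional MLE.
They do not cover a density that is unknown or varies with $N$, or the maximizer
of the full censored likelihood.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

Assumptions~\ref{as:model} and~\ref{as:regime} are in force throughout. Implied
constants do not depend on $C$ or $I$.

\subsection*{Appendix A. Proof of asymptotic normality}

The first two parts of the following lemma use standard arguments: the summation
by parts familiar from Stein's method, and the geometric decay of tails under an
increasing failure rate \citep[see][]{BP75}.

\begin{lem}{\textbf{(Truncated binomial moments).}}\label{le:mom}
For $m\geq1$ and $\xi=X-\mu_m$:
\begin{itemize}
\item[(i)] $\sigma_m^2=q\mu_m-(m\rho-\mu_m)(C-1-\mu_m)\leq q\mu_m\leq m\rho q$;
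\item[(ii)] $\EE_m\xi^4=O(\sigma_m^2+\sigma_m^4)=O(m\sigma_m^2)$;
\item[(iii)] $\mu_m-\mu_{m-1}=\sigma_m^2/\nu_m\in[0,\rho]$ and
$\sigma_{m-1}^2=\sigma_m^2\{1+O(m^{-1/2})\}$.
\end{itemize}
In particular, $\mu_m$ and $\nu_m$ are nondecreasing in $m$, with increments at
most one.
\end{lem}

\begin{proof}
(i) For $0\leq x\leq C-2$ we have $q(x+1)p_m(x+1)=\rho(m-x)p_m(x)$. Multiplying by
$C-1-x$ and summing gives $q\,\EE_m[X(C-X)]=\rho\,\EE_m[(m-X)(C-1-X)]$. That is,
\[
q\{\mu_m(C-\mu_m)-\sigma_m^2\}=\rho\{\nu_m(C-1-\mu_m)+\sigma_m^2\},
\]
which rearranges to (i).

(ii) Let $T(x)=\sum_{y\geq x}p_m(y)$. On the support, $p_m(x+1)/p_m(x)$ is
nonincreasing. Hence so are $T(x)/p_m(x)$ and $T(x+1)/T(x)=1-p_m(x)/T(x)$. Let $b$
be an integer median, so that $|b-\mu_m|\leq\sigma_m$. Put
\[
s^2=\EE_m(X-b)^2\leq2\sigma_m^2,\qquad k=\lceil2s\rceil,\qquad
u=2s^2/k^2\leq1/2.
\]
Chebyshev's inequality gives $T(b+k)\leq uT(b)$, and therefore
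$T(b+jk)\leq u^j$ for $j\geq1$. The same argument applies to the lower tail.
Splitting according to $j=\lfloor|X-b|/k\rfloor$,
\[
\EE_m(X-b)^4\leq k^2s^2+2k^4\sum_{j\geq1}(j+1)^4u^j
=O(k^2s^2)=O(\sigma_m^2+\sigma_m^4).
\]
Replacing $b$ by $\mu_m$ preserves this bound.

(iii) By (\ref{eq:tilt}), $\EE_{m-1}\xi=-\sigma_m^2/\nu_m$ and
$\EE_{m-1}\xi^2=\sigma_m^2-\EE_m\xi^3/\nu_m$. The first equality and (i) give the
claim about the means. The two equalities together give
\[
\sigma_{m-1}^2=\sigma_m^2-\EE_m\xi^3/\nu_m-\sigma_m^4/\nu_m^2 .
\]
Here $|\EE_m\xi^3|\leq\sigma_m(\EE_m\xi^4)^{1/2}=O(\sqrt m\,\sigma_m^2)$,
$\sigma_m^2\leq m$ and $\nu_m\geq qm$.
\end{proof}

From the definition of $J$ and from part (i),
\begin{equation}\label{eq:sizes}
J\sim\frac{r\rho}{qN}\to0,\qquad J\nu_N^2\geq rN\rho q\geq V.
\end{equation}
Thus $\kappa_N\leq1$ and $\sqrt V=o(N)$. The main step compares $\hat N$ with the
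standardized total
\[
W=V^{-1/2}\sum_i(X_i-\mu_{N-i}).
\]

\begin{lem}{\textbf{(The total locates the MLE).}}\label{le:comp}
Suppose that $\kappa_N\to\kappa\in[0,1]$. Fix $t\in\mathbb R$, $c\in(0,1)$ and
$\epsilon>0$, and let $g=\lceil N+t/\sqrt J\,\rceil$. Then
\[
\PP[W<t\sqrt\kappa-\epsilon,\ \hat N\geq g]\to0
\quad\text{and}\quad
\PP[W>t\sqrt\kappa+\epsilon,\ cN\leq\hat N<g]\to0.
\]
\end{lem}

\begin{proof}
\emph{Step 1: centre at $g$.} Since $r\to\infty$, we have $|g-N|=o(\sqrt N)$. By
Lemma~\ref{le:mom}(iii), $\sigma_m^2/\nu_m\sim\sigma_{N-i}^2/\nu_N$ uniformly over
$i\in I$ and $m$ between $N-i$ and $g-i$. Summing the increments of the means,
\[
d:=\sum_i(\mu_{g-i}-\mu_{N-i})=\{1+o(1)\}(g-N)\frac V{\nu_N}
=\{t\sqrt\kappa+o(1)\}\sqrt V .
\]
So the residuals $e_i=X_i-\mu_{g-i}$ satisfy
\begin{equation}\label{eq:sum}
\sum_ie_i=\sqrt V\,\{W-t\sqrt\kappa+o(1)\}.
\end{equation}
All the terms of $d$ have the same sign. Hence
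$\EE\sum_ie_i^2\leq V+d^2=O(V)$, and Kolmogorov's inequality gives
$B:=\max_k|\sum_{i\leq k}e_i|=O_P(\sqrt V)$.

\emph{Step 2: freeze the means in (\ref{eq:ratio}).} For integers $h\geq cN$, put
\[
\Lambda(h)=\prod_i\Big(1-\frac{e_i}{\nu_{h-i}}\Big).
\]
The weights $w_i=\nu_h/\nu_{h-i}$ are nondecreasing in $i$ and lie in
$[1,1+\omega]$, where $\omega=\ell/\{q(cN-\ell)\}\to0$. Summation by parts gives
$|\sum_i(w_i-1)e_i|\leq2\omega B$. Also $|e_i|\leq2B=o_P(N)$, so with probability
tending to one, $|e_i|/\nu_{h-i}\leq1/2$ for all $i$ and all $h\geq cN$. On this
event, the bound $|\log(1-y)+y|\leq y^2$ for $|y|\leq1/2$ yields
\begin{equation}\label{eq:unif}
\sup_{h\geq cN}\Big|\nu_h\log\Lambda(h)+\sum_ie_i\Big|
\leq2\omega B+\frac{(1+\omega)^2}{qcN}\sum_ie_i^2=o_P(\sqrt V).
\end{equation}

\emph{Step 3: read off the sign.} By (\ref{eq:sum}) and (\ref{eq:unif}), the
following holds outside an event of vanishing probability.

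If $W<t\sqrt\kappa-\epsilon$, then $\Lambda(h)>1$ for all $h\geq cN$. For
$h\geq g$ we have $\mu_{h-i}\geq\mu_{g-i}$, so each factor in (\ref{eq:ratio}) is
at least the corresponding positive factor of $\Lambda(h)$. Thus $L(h-1)>L(h)>0$
for all $h\geq g$, and $\hat N<g$.

If $W>t\sqrt\kappa+\epsilon$, then $\Lambda(h)<1$ for all $h\geq cN$. For
$h\leq g$ the comparison of factors is reversed. If $cN\leq\hat N<g$, taking
$h=\hat N+1$ would give $L(\hat N)<L(\hat N+1)$, which is impossible.
\end{proof}

The next lemma serves only to match the original normalization.

\begin{lem}{\textbf{(The term $Q$ is negligible).}}\label{le:Q}
$a_N\sim\sqrt J$.
\end{lem}

\begin{proof}
Let $F=m-X$ and $b_m=\lceil\nu_m\rceil\in[qm,m]$, so that
$\EE_m(F-b_m)^2\leq\sigma_m^2+1=O(m)$. If $F\geq b_m/2$, then
$|H_F-H_{b_m}|\leq2|F-b_m|/b_m$. The complementary event has probability $O(1/m)$,
and on it $|H_F-H_{b_m}|\leq H_m$. Hence $\gamma_m=H_m-H_{b_m}+O(m^{-1/2})$. Since
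$0\leq b_{N-1}-b_{N-r-1}\leq r$, we get $Q=O(r/N+N^{-1/2})$. By (\ref{eq:sizes}),
\[
\frac{a_N}{\sqrt J}=1-\frac{Q}{\sqrt N\,J}
=1+O\Big(\frac1{\sqrt N}+\frac1r\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
By (\ref{eq:sizes}), $V\geq\kappa_NrN\rho q$, so $V/N\to\infty$.
Lemma~\ref{le:mom}(ii) gives $\sum_i\EE(X_i-\mu_{N-i})^4=O(NV)=o(V^2)$. By
Lyapunov's theorem, $W\dto\mathcal N(0,1)$.

We always have $\hat N\geq\max_iX_i\geq r^{-1}\sum_iX_i$. By
Lemma~\ref{le:mom}(i), this average has mean at least $V/(qr)\geq\kappa_N\rho N$
and variance at most $N$. So $\PP[\hat N\geq cN]\to1$ for $c=\kappa\rho/2$.
Applying Lemma~\ref{le:comp} and letting $\epsilon\downarrow0$, we obtain
\[
\PP[\sqrt J(\hat N-N)\geq t]=\PP[\hat N\geq g]\to1-\Phi(t\sqrt\kappa)
\]
for every $t$, where $\Phi$ is the standard normal distribution function.
Lemma~\ref{le:Q} allows us to replace $\sqrt J$ by $a_N$.
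\end{proof}

\subsection*{Appendix B. Validity of the original normalization}

\begin{proof}[Proof of Proposition~\ref{pr:ext}(i)]
Let $f_m=\sigma_m^2/(m\rho q)$ and $\pi_m=\PP[\mathrm{Binomial}(m,\rho)\geq C]$.
Both lie in $[0,1]$. Take any sequence of pairs $(m,C)$ with $m\to\infty$ and
$(C-m\rho)/\sqrt{m\rho q}\to z\in[-\infty,\infty]$. Then $\pi_m\to1-\Phi(z)$.

If $z>-\infty$, the conditioning event has probability bounded away from zero. So
$(X-m\rho)/\sqrt{m\rho q}$ has bounded fourth moment and converges in law to a
standard normal variable $Z$ conditioned on $Z<z$. Therefore
\begin{equation}\label{eq:v}
f_m\to\operatorname{Var}(Z\mid Z<z).
\end{equation}
This limit is $1$ for $z=\infty$. For finite $z$ it is $1-\eta(z+\eta)<1$, where
$\eta=\Phi'(z)/\Phi(z)>0$ and $z+\eta=\EE[z-Z\mid Z<z]>0$.

If $z=-\infty$, then $(m\rho-\mu_m)/\sqrt m\to\infty$, and Lemma~\ref{le:mom}(i)
forces $C-1-\mu_m=o(\sqrt m)$. Thus $\EE_m|\xi|\leq2(C-1-\mu_m)=o(\sqrt m)$.
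H\"older's inequality and Lemma~\ref{le:mom}(ii) give
$\sigma_m^2\leq(\EE_m|\xi|)^{2/3}(\EE_m\xi^4)^{1/3}=o(m)$, so $f_m\to0$.

Passing to subsequences, we see that $\pi_m\to0$ if and only if $1-f_m\to0$, along
every sequence of pairs with $m\to\infty$. Consequently, for each $\epsilon>0$
there is a $\delta>0$ such that, for all large $m$ and all $C$, if one of these
two numbers is below $\delta$, then the other is below $\epsilon$. By Markov's
inequality, their averages over $m=N-i$, $i\in I$, tend to zero together. So
(\ref{eq:cond}) is equivalent to $V\sim rN\rho q$. Finally,
\[
\kappa_N\sim\frac{V}{rN\rho q}\cdot\Big(\frac{qN}{\nu_N}\Big)^2,
\]
and both factors are at most one. If the first tends to one, so does the second,
because $V/(qr)\leq\mu_N\leq N\rho$ by Lemma~\ref{le:mom}. Hence $\kappa_N\to1$ is
also equivalent to $V\sim rN\rho q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:ext}(ii)]
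Suppose that there is a continuous limit. Then $\sqrt J(\hat N-N)$ is tight by
Lemma~\ref{le:Q}, and in particular $\PP[\hat N<N/2]\to0$. Lemma~\ref{le:comp},
with $\kappa=0$ and $c=1/2$, gives
\[
\PP[W>\epsilon]\leq\PP[\hat N\geq g]+o(1),\qquad
\PP[W<-\epsilon]\leq\PP[\hat N<g]+o(1)
\]
for every $t$. Letting $t\to\infty$ in the first bound and $t\to-\infty$ in the
second shows that $W\to0$ in probability.

However, $\EE W^2=1$, and $\EE W^4=O(1+1/V)$ by Lemma~\ref{le:mom}(ii). If $V$
were bounded away from zero along a subsequence, then $W^2$ would be uniformly
integrable along it, a contradiction. So $V\to0$. By Chebyshev's inequality, with
probability at least $1-4V$ every $X_i$ equals the integer nearest to its mean.
Thus $\hat N$ takes a single value with probability tending to one, which rules
out a continuous limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If (\ref{eq:cond}) holds, then $\kappa_N\to1$ by Proposition~\ref{pr:ext}(i), and
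Theorem~\ref{th:gen} gives the standard normal limit. Conversely, suppose that the
limit is standard normal, and let $\kappa\in[0,1]$ be a subsequential limit of
$\kappa_N$. All the preceding arguments apply along subsequences.
Proposition~\ref{pr:ext}(ii) excludes $\kappa=0$, and Theorem~\ref{th:gen} then
forces $\kappa=1$. So $\kappa_N\to1$, and (\ref{eq:cond}) follows from
Proposition~\ref{pr:ext}(i).
\end{proof}

\end{document}
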